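\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How many extremals satisfy the higher-order transversality\\
conditions of discrete quantum calculus?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the extremals of an infinite horizon $q$-variational problem of
order $r$ that have given initial data and satisfy the $r$ transversality
conditions of Martins and Torres, read as limits. The sharp bound is $2^r$
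for concave Lagrangians that are strictly concave in the most advanced value
of the path and are either even or polynomial of bounded degree. In the
polynomial case, each such extremal is a limit of finite horizon maximizers
whose end values are free or zero. For regular negative semidefinite
quadratic forms whose free and clamped maximizers satisfy the conditions,
these extremals are indexed, for generic data, by a distributive lattice.
Every distributive lattice of length between $1$ and $r$ occurs.

\medskip
\noindent\emph{Keywords:} quantum calculus, calculus of variations,
transversality conditions, infinite horizon problems, distributive lattices.

\smallskip
\noindent\emph{MSC:} 39A13, 49K05, 06D05.
\end{abstract}


\section{Introduction}

In an infinite horizon problem, transversality conditions serve to select
candidates for optimality among the solutions of the Euler--Lagrange
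equation; see \cite{Halkin,Kamihigashi,Weitzman} for their role in
economics. We determine how selective they are in the quantum calculus of
variations. Take $q>1$, $\mathcal{Q}:=\{q^n:n\in\mathbb{N}_0\}$,
$\sigma(t):=qt$, $a\in\mathcal{Q}$ and $r\in\mathbb{N}$. The problem under
study is
\begin{equation}
\label{problem}
\begin{gathered}
\int_{a}^{+\infty}
L\left(t,(x\circ\sigma^r)(t),D_q[x\circ\sigma^{r-1}](t),\ldots,
D^r_q[x](t)\right)d_qt\longrightarrow\max,\\
D_q^i[x](a)=\alpha_i,\quad i=0,\ldots,r-1,
\end{gathered}
\end{equation}
where $x$ is real valued and $L(t,\cdot)\in C^1(\R^{r+1},\R)$ for each $t$.

Martins and Torres \cite[Theorem~4]{MT} associate with \eqref{problem} an
Euler--Lagrange equation of order $2r$ and $r$ transversality conditions,
one for each boundary term; see \cite{MT2} for other time scales. The
earlier higher-order results \cite{CN,OCN} impose a single condition on the
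whole boundary expression. With $r$ conditions at $a$ and $r$ at infinity,
the number of conditions matches the order of the equation. This suggests a
question: \emph{how many solutions does the resulting boundary value problem
have?}

There can be more than one. For $r=1$ and $L=-t^2(D_q[x])^2$ the extremals
are $c+d/t$, and the boundary term tends to $2cd/q$. Thus $\alpha_0a/t$
passes the test together with the maximizer $x\equiv\alpha_0$. Since the
conditions are nonlinear and only asymptotic, it is not clear that they leave
finitely many solutions. We read them as limits, and suppose that
$L(t,\cdot)$ is concave, strictly so in the value $x(q^rt)$. Our answer is as
follows.
\begin{itemize}
\item Let the Weierstrass excess of $L$ be roughly symmetric, as it is for
polynomials of bounded degree with arbitrary dependence on $t$. Then there
are at most $2^r$ solutions, and each is a limit of finite horizon maximizers
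in which every end value is either free or fixed at zero
(Theorem~\ref{thm:main}). The integral in \eqref{problem} need not converge.
The bound $2^r$ also holds when $L(t,\cdot)$ is even
(Theorem~\ref{thm:even}).

\item For a regular quadratic form $L$ and generic data, the solutions are
the maximizers under certain linear conditions at infinity. If the weakest
and the strongest such conditions are among them, these conditions form a
distributive lattice of length at most $r$ (Theorem~\ref{thm:lattice}).

\item The bound $2^r$ is attained, and so is every distributive lattice of
length $1,\ldots,r$ (Theorem~\ref{thm:sharp}). Without any symmetry
assumption there can be a continuum of solutions, already for $r=1$
(Theorem~\ref{thm:continuum}).
\end{itemize}

The works \cite{CN,Kamihigashi,MT,MT2,OCN} concern the necessity of
transversality conditions, which we neither use nor prove. In the opposite
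direction, the standard sufficiency theorems rely on sign restrictions or on
a condition involving every competing path; see \cite{Weitzman} and, for a
recent account, \cite[\S2.2]{BDP}. Conditions under which a limit of finite
horizon maximizers is optimal are given in \cite{CN2}. We know of no earlier
bound on the number of solutions for time-dependent problems without sign
restrictions. The closest analogue is the classification, due to Willems
\cite{Willems} and Coppel \cite{Coppel}, of the solutions of an algebraic
Riccati equation by invariant subspaces, which concerns autonomous
linear-quadratic problems.

Section~\ref{sec:prelim} fixes the notation and the hypotheses.
Section~\ref{sec:main} contains the results: two lemmas in
\S\ref{sec:lemmas}, the bound in \S\ref{sec:count}, the quadratic case in
\S\ref{sec:quadratic}, and the examples in \S\ref{sec:sharp}.


\section{Preliminaries}
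\label{sec:prelim}

Intervals of time are understood as subsets of $\mathcal{Q}$, and
$t_n:=aq^n$. The Jackson derivative and integral are (cf.\ \cite{Kac})
$$
D_q[f](t):=\frac{f(qt)-f(t)}{(q-1)t},\qquad
\int_a^{t_n}f(t)\,d_qt:=\sum_{m=0}^{n-1}(q-1)t_mf(t_m).
$$
They satisfy
\begin{equation}
\label{rules}
D_q[fg]=D_q[f]\,(g\circ\sigma)+fD_q[g],\qquad
D_q[f]\circ\sigma=\frac1qD_q[f\circ\sigma],\qquad
\int_a^TD_q[f]\,d_qt=[f]_a^T.
\end{equation}

A \emph{path} is any function $x:[a,+\infty[\,\to\R$. We define
$u^x(t)\in\R^{r+1}$ and the vector of end values $y^x(t)\in\R^r$ by
$$
u_i^x:=D_q^i[x\circ\sigma^{r-i}]\quad(0\le i\le r),\qquad
y_k^x:=D_q^{r-k}[x\circ\sigma^{k-1}]\quad(1\le k\le r),
$$
and write $L\langle x\rangle(t):=L(t,u^x(t))$ and
$\J_T(x):=\int_a^TL\langle x\rangle\,d_qt$. There are constants $c_{k,i}$,
independent of $t$ and $x$, such that
\begin{equation}
\label{triangular}
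y_k^x(t)=t^{k-r}\sum_{i=k-1}^{r-1}c_{k,i}\,x(q^it),\qquad c_{k,k-1}\ne0.
\end{equation}
So $y^x(t)$ is an invertible linear function of $x(t),\ldots,x(q^{r-1}t)$.
Likewise $u^x(t)$ is an invertible linear function of $x(t),\ldots,x(q^rt)$,
and we may specify a Lagrangian in terms of these values. Note that $\J_T(x)$
depends only on the restriction of $x$ to $[a,q^{r-1}T]$, and that
prescribing $\alpha:=(\alpha_0,\ldots,\alpha_{r-1})$ amounts to prescribing
$y^x(a)$.

\begin{definition}
A path is \emph{admissible} if it satisfies the initial conditions in
\eqref{problem}. A \emph{variation} is a path $\eta$ with $y^\eta(a)=0$. An
admissible $x_*$ is \emph{weakly maximal} \cite{Brock} if
$\liminf_{T\to+\infty}(\J_T(x)-\J_T(x_*))\le0$ for all admissible $x$.
\end{definition}

Given a path $x$, let $f_i:=(\partial L/\partial u_i)\langle x\rangle$, and
put
\begin{equation}
\label{momenta}
p_1^x:=f_r,\qquad
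p_{k+1}^x:=f_{r-k}-q^{-(r-k)}D_q[p_k^x]\quad(1\le k\le r).
\end{equation}
We write $p^x:=(p_1^x,\ldots,p_r^x)$. The remaining function is
$p^x_{r+1}=\sum_{i=0}^r(-1)^iq^{-i(i-1)/2}D_q^i[f_i]$.

\begin{definition}
A path $x$ is an \emph{extremal} if it solves the Euler--Lagrange equation
$p_{r+1}^x=0$ on $[a,+\infty[$. Its \emph{boundary terms} are
$B_k^x:=p_k^xy_k^x$. An extremal is \emph{transversal} if
\begin{equation}
\label{TC}
\lim_{T\to+\infty}B_k^x(T)=0,\qquad k=1,\ldots,r.
\end{equation}
\end{definition}

Expanding \eqref{momenta} shows that $B_k^x$ is the expression in the $k$th
transversality condition of \cite{MT}. That condition is stated with a lower
limit. It is derived, however, from variations that are eventually a constant
multiple of the path, and the constant may have either sign. The two signs
together give \eqref{TC}. Theorem~\ref{thm:sharp} shows that the distinction
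matters for our question.

The Weierstrass excess and its integral along $x$ are
$$
E(t,u,v):=L(t,u)+\nabla_uL(t,u)\cdot v-L(t,u+v),\qquad
\E_T^x(\eta):=\int_a^TE(t,u^x(t),u^\eta(t))\,d_qt .
$$
We use two hypotheses.
\begin{enumerate}
\item[(H1)] For each $t$, the function $L(t,\cdot)$ is concave, and
$L\langle x\rangle(t)$ is strictly concave in $x(q^rt)$ when
$x(t),\ldots,x(q^{r-1}t)$ are fixed.
\item[(H2)] There is $\lambda\in\,]0,1]$ such that
$E(t,u,-\lambda v)\le E(t,u,v)$ for all $t,u,v$.
\end{enumerate}

\begin{lemma}
\label{lem:excess}
Assume {\rm(H1)}. Let $T>a$, and identify paths that agree on $[a,q^{r-1}T]$.
Then $\J_T$ is strictly concave on the admissible paths. For any path $x$,
the function $\E_T^x$ is convex on the variations, is positive except at $0$,
and does not decrease with $T$. Its sublevel sets $\{\E_T^x\le\delta\}$,
$\delta>0$, are compact neighbourhoods of $0$ which shrink to $\{0\}$ as
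$\delta\to0$.
\end{lemma}

\begin{proof}
Let $q^rt$ be the first point where a nonzero variation $\eta$ does not
vanish, so that $a\le t<T$. On any line with direction $\eta$, the term of
$\J_T$ at time $t$ is strictly concave and the other terms are concave.
This gives the strict concavity of $\J_T$ and the positivity of $\E_T^x$. The
rest follows from $E\ge0$ and from convexity in finite dimension.
\end{proof}

\begin{lemma}
\label{lem:classes}
Hypothesis {\rm(H2)} holds if each $L(t,\cdot)$ is a concave polynomial of
degree at most $d$, with $d$ independent of $t$. It also holds if
$L=\ell_0-\sum_{j=1}^m|\ell_j|^\gamma$, where $\gamma>1$ is fixed and each
$\ell_j(t,\cdot)$ is affine.
\end{lemma}

\begin{proof}
It suffices to find $C\ge1$ with $E(t,u,-v)\le CE(t,u,v)$; by convexity,
$\lambda=1/C$ then works. In the first case the polynomial
$\varphi(s):=E(t,u,sv)$ satisfies $0\le\varphi\le\varphi(1)$ for
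$0\le s\le1$. Equivalence of norms on polynomials of degree at most $d$ gives
$\varphi(-1)\le C\varphi(1)$. For the second case, divide the excess of
$-|s|^\gamma$ at $s$ with increment $h$ by $(|s|+|h|)^{\gamma-2}h^2$, which
is even in $h$. The quotient is homogeneous of degree zero, is continuous and
positive for $h\ne0$, and tends to $\gamma(\gamma-1)/2$ as $h/s\to0$. Hence
it lies between two positive constants.
\end{proof}

Two classical results will be needed. By a Euclidean norm we mean a norm
given by some inner product.

\begin{theorem}[John, cf.\ \cite{Ball}]
\label{thm:John}
If $K=-K$ is a compact convex neighbourhood of $0$ in $\R^r$, there is a
Euclidean norm whose closed unit ball contains $K$ and is contained in
$\sqrt r\,K$.
\end{theorem}

\begin{theorem}[cf.\ \cite{Birkhoff}]
\label{thm:Birkhoff}
A lattice of subspaces that is not distributive contains three distinct
spaces with equal pairwise intersections and equal pairwise sums. A
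distributive lattice of finite length $\ell$ is isomorphic to the lattice of
down-sets of a partially ordered set with $\ell$ elements.
\end{theorem}


\section{Main results}
\label{sec:main}

If $B_k^x(T)=0$, then one of its two factors vanishes, and there are $2^r$
ways of making these choices. If $B_k^x(T)$ is only small, we must decide
which factor to treat as zero. The error has to be controlled uniformly in
$T$, although the finite horizon problems may become arbitrarily ill
conditioned. Lemma~\ref{lem:volume} makes this choice.


\subsection{Fundamental lemmas}
\label{sec:lemmas}

The first lemma is a form of the higher-order integration by parts in
\cite[Lemma~3]{MT}.

\begin{lemma}[Green's formula]
\label{lem:Green}
A path $x$ is an extremal if and only if
$\int_a^{+\infty}\sum_{i=0}^rf_iu_i^\eta\,d_qt=0$ for all finitely supported
variations $\eta$. In that case, for every path $\eta$,
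\begin{equation}
\label{Green}
\int_a^T\sum_{i=0}^rf_iu_i^\eta\,d_qt=[p^x\cdot y^\eta]_a^T,\qquad
\J_T(x+\eta)-\J_T(x)=[p^x\cdot y^\eta]_a^T-\E_T^x(\eta).
\end{equation}
\end{lemma}

\begin{proof}
We have $D_q[y_k^\eta]=u^\eta_{r-k+1}$ and, by \eqref{rules},
$y_k^\eta\circ\sigma=q^{-(r-k)}u^\eta_{r-k}$. Therefore
$$
D_q[p_k^xy_k^\eta]=(f_{r-k}-p^x_{k+1})\,u^\eta_{r-k}+p_k^x\,u^\eta_{r-k+1}.
$$
Summing over $k$ gives
$D_q[p^x\cdot y^\eta]=\sum_{i=0}^rf_iu_i^\eta-p^x_{r+1}\,(\eta\circ\sigma^r)$.
All assertions follow on integrating.
\end{proof}

Let $e_1,\ldots,e_r$ be the standard basis of $\R^r$. For
$S\subset\{1,\ldots,r\}$ let $\R^S$ be the span of the $e_k$ with $k\in S$.
The next proof uses the maximal volume principle of numerical linear algebra;
see, e.g., \cite{GE,Knuth}.

\begin{lemma}[Selection of the free end values]
\label{lem:volume}
Let $\|\cdot\|$ be any Euclidean norm on $\R^r$, let $y,p\in\R^r$ and
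$\rho>0$, and put $\beta:=\sum_k|p_ky_k|$. There is
$S\subset\{1,\ldots,r\}$ such that, in this norm,
$$
\dist(y,\R^S)\le r\rho\qquad\text{and}\qquad
|p\cdot v|\le\frac\beta\rho\,\|v\|\quad\text{for all }v\in\R^S.
$$
\end{lemma}

\begin{proof}
Put $g_k:=y_ke_k/\rho$. Choose $S$, among sets of all sizes, to maximize the
$|S|$-dimensional volume, for the norm $\|\cdot\|$, of the parallelepiped
spanned by $(g_k)_{k\in S}$. The empty set has volume $1$. So the maximum is
positive, and the $g_k$ with $k\in S$ form a basis of $\R^S$.

Adding an index does not increase the volume, so $\dist(g_k,\R^S)\le1$ for
$k\notin S$. Since $y=\rho\sum_kg_k$, the first inequality follows. Removing
an index does not increase the volume either, so
$\dist(g_k,\R^{S\setminus\{k\}})\ge1$ for $k\in S$. Thus, if
$v=\sum_{k\in S}s_kg_k$, then $|s_k|\le\|v\|$ for each $k$, and
$|p\cdot v|\le\sum_{k\in S}|s_k|\,|p_ky_k|/\rho\le\beta\|v\|/\rho$.
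\end{proof}


\subsection{The number of transversal extremals}
\label{sec:count}

For $T\ge q^ra$ and $S\subset\{1,\ldots,r\}$, consider the finite horizon
problem
$$
P(T,S):\qquad \J_T(z)\longrightarrow\max,\qquad z\text{ admissible},\qquad
y_k^z(T)=0\ \text{ for }k\notin S.
$$
Under (H1) it has at most one solution on $[a,q^{r-1}T]$, by
Lemma~\ref{lem:excess}. We denote this solution by $z_{T,S}$ when it exists.

\begin{theorem}
\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{enumerate}
\item For every admissible extremal $x$ and every $T\ge q^ra$ there is a set
$S=S(x,T)$ such that $z_{T,S}$ exists and
\begin{equation}
\label{estimate}
\E_T^x(z_{T,S}-x)\le\frac{8r^{3/2}}{\lambda}\sum_{k=1}^r|B_k^x(T)|.
\end{equation}
\item If $x$ is also transversal, then $z_{T,S(x,T)}(t)\to x(t)$ as
$T\to+\infty$, for every $t$.
\item Problem \eqref{problem} has at most $2^r$ admissible transversal
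extremals.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$ and $T$. Write $\E:=\E_T^x$, $y:=y^x(T)$, $p:=p^x(T)$,
$\beta:=\sum_k|p_ky_k|$, and $Y\eta:=y^\eta(T)$. Since $T\ge q^ra$, the
linear map $Y$ sends the variations onto $\R^r$. For a variation $\eta$,
formula \eqref{Green} reads
\begin{equation}
\label{increment}
\J_T(x+\eta)-\J_T(x)=p\cdot Y\eta-\E(\eta).
\end{equation}
If $\beta=0$, take $S:=\{k:y_k\ne0\}$. Then $y\in\R^S$ and $p$ annihilates
$\R^S$, so \eqref{increment} shows that $x$ itself solves $P(T,S)$.

Suppose $\beta>0$. Put $\rho:=\lambda r^{-3/2}$, $\delta:=2\beta/\rho$ and
$$
K_0:=\{Y\eta:\eta\text{ is a variation and }\E(\eta)\le\delta\}.
$$
By Lemma~\ref{lem:excess}, $K_0$ is a compact convex neighbourhood of $0$. By
(H2), $-\lambda K_0\subset K_0$. Hence the convex hull $K$ of
$K_0\cup(-K_0)$ satisfies $\lambda K\subset K_0$. Let $\|\cdot\|$ be the norm
that Theorem~\ref{thm:John} associates with $K$. As
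$r\rho=\lambda/\sqrt r$, we have
\begin{equation}
\label{balls}
\{v:\|v\|\le r\rho\}\subset K_0\subset\{v:\|v\|\le1\}.
\end{equation}
By convexity, $\E$ is at most $\delta$ at $\eta/(1+\E(\eta)/\delta)$. Thus
\begin{equation}
\label{growth}
\|Y\eta\|\le1+\E(\eta)/\delta\qquad\text{for every variation }\eta.
\end{equation}

Let $S$ be given by Lemma~\ref{lem:volume}. By its first inequality and
\eqref{balls}, there is a variation $\eta_0$ with $\E(\eta_0)\le\delta$,
$\|Y\eta_0\|\le1$ and $y+Y\eta_0\in\R^S$. So $x+\eta_0$ is feasible for
$P(T,S)$. If $x+\eta$ is any feasible path, then $Y\eta-Y\eta_0\in\R^S$. The
second inequality of Lemma~\ref{lem:volume}, together with \eqref{increment}
and \eqref{growth}, gives
\begin{align*}
\J_T(x+\eta)-\J_T(x+\eta_0)
&=p\cdot(Y\eta-Y\eta_0)-\E(\eta)+\E(\eta_0)\\
&\le\frac\delta2\left(2+\frac{\E(\eta)}\delta\right)-\E(\eta)+\delta
=2\delta-\frac12\E(\eta).
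\end{align*}
Therefore the maximum in $P(T,S)$ is attained, within the compact set
$\{\E\le4\delta\}$. This is \eqref{estimate}.

If $x$ is transversal, then $\E_{T_0}^x(z_{T,S(x,T)}-x)\to0$ for each fixed
$T_0>a$, because $\E^x_{T_0}\le\E^x_T$ for $T\ge T_0$. Item~2 now follows
from Lemma~\ref{lem:excess}.

Finally, suppose there are $2^r+1$ distinct admissible transversal extremals.
For each $T$, two of them receive the same set $S$. Some pair $x\ne z$ does
so for infinitely many $T$. The path $z_{T,S}$ depends only on $T$, $S$ and
the problem. By item~2, one sequence of paths then converges pointwise both
to $x$ and to $z$, a contradiction.
\end{proof}

\begin{remark}
Inequality \eqref{estimate} is an error bound for the system $p_ky_k=0$, in
the spirit of the bounds of Mangasarian and Shiau \cite{MS} for monotone
complementarity problems. Here no signs are prescribed, and the constant
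depends only on $r$ and $\lambda$.
\end{remark}

Hypothesis (H2) can fail for Lagrangians of exponential growth. For the
count, it can be replaced by symmetry about the origin.

\begin{theorem}
\label{thm:even}
Assume {\rm(H1)} and $L(t,-u)=L(t,u)$ for all $t,u$. Then problem
\eqref{problem} has at most $2^r$ admissible transversal extremals.
\end{theorem}

\begin{proof}
Suppose there are $2^r+1$ of them, and let $x,z$ range over these. An even
concave function is largest at the origin, so $\J_T(0)-\J_T(x)\ge0$. By
\eqref{Green} with $\eta=-x$ and \eqref{TC}, this difference is also bounded
above. Hence $\J_T(\pm z)-\J_T(x)$ is bounded in $T$. Applying \eqref{Green}
with $\eta=\pm z-x$, we find $C>0$ such that $|p^x(T)\cdot y^z(T)|\le C$ for
all $x,z,T$.

Let $K$ be the convex hull of the points $\pm y^z(T)$ and of a ball about $0$
so small that $|p^x(T)\cdot v|\le C$ on it for all $x$. In the norm given by
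Theorem~\ref{thm:John}, $\|y^z(T)\|\le1$ and
$|p^x(T)\cdot v|\le C\sqrt r\,\|v\|$ for all $v$. Choose positive numbers
$\rho_T\to0$ with $\sum_k|B_k^x(T)|\le\rho_T^2$ for all $x$, and apply
Lemma~\ref{lem:volume} to each pair $(y^x(T),p^x(T))$ with $\rho=\rho_T$.
Some $x\ne z$ receive the same set $S$ for infinitely many $T$. For those
$T$, split $y^z(T)$ into its orthogonal projection on $\R^S$ and a remainder.
This gives
$$
|p^x(T)\cdot y^z(T)|\le(1+Cr^{3/2})\rho_T,
$$
and the same bound holds with $x$ and $z$ interchanged. By \eqref{Green},
$$
\E_T^x(z-x)+\E_T^z(x-z)=\bigl(p^x(T)-p^z(T)\bigr)\cdot\bigl(y^z(T)-y^x(T)\bigr).
$$
The right-hand side tends to $0$ along those $T$. By Lemma~\ref{lem:excess},
the left-hand side is nondecreasing and eventually positive, a contradiction.
\end{proof}


\subsection{Quadratic Lagrangians}
\label{sec:quadratic}

We now identify the transversal extremals when $L$ is a regular negative
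semidefinite quadratic form, by which we mean the following.
\begin{enumerate}
\item[(Q)] $L(t,u)=-\frac12A_t(u,u)$ with $A_t$ a symmetric positive
semidefinite bilinear form, and for each $t$ the coefficient of $x(t)x(q^rt)$
in $L\langle x\rangle(t)$ is nonzero.
\end{enumerate}
By semidefiniteness the coefficient of $x(q^rt)^2$ is then nonzero. So (Q)
implies (H1), and it implies (H2) with $\lambda=1$. In this subsection the
initial data are allowed to vary.

Let $\A(x,z):=\int_a^{+\infty}A_t(u^x,u^z)\,d_qt$, and let $H$ be the space
of paths with $\A(x,x)<+\infty$, normed by $(\A(x,x)+|y^x(a)|^2)^{1/2}$.
Point evaluations are continuous by Lemma~\ref{lem:excess}, so $H$ is a
Hilbert space by Fatou's lemma. Let $H_0$ be the closure of the finitely
supported paths.

\begin{definition}
A \emph{condition at infinity} is a closed subspace $U$ with
$H_0\subset U\subset H$. We denote by $x_U(\alpha)$ the unique maximizer of
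$-\frac12\A(x,x)$ among the $x\in U$ with initial data $\alpha$. We denote by
$\U$ the set of those $U$ for which $x_U(\alpha)$ is transversal for all
$\alpha\in\R^r$.
\end{definition}

The path $x_U(\alpha)$ is the point of least norm in a nonempty closed affine
subspace of $H$. It depends linearly on $\alpha$ and is an extremal by
Lemma~\ref{lem:Green}. The \emph{free} maximizer $x_H(\alpha)$ is the weakly
maximal path, and we call $x_{H_0}(\alpha)$ the \emph{clamped} maximizer. Put
$M_U:=\{x_U(\alpha):\alpha\in\R^r\}$, a space of dimension $r$.

Let $F$ be the space of extremals in $H$. For $x\in F$ and $z\in H$, formula
\eqref{Green} gives
\begin{equation}
\label{G}
G(x,z):=\lim_{T\to+\infty}p^x(T)\cdot y^z(T)=p^x(a)\cdot y^z(a)-\A(x,z).
\end{equation}
The functional $G(x,\cdot)$ is continuous and vanishes on $H_0$. With
$X:=H/H_0$, we can therefore define
$$
\Lambda:F\to X\times X^*,\qquad\Lambda x:=(x+H_0,\;G(x,\cdot)).
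$$
We identify a condition at infinity $U$ with its image in $X$, and write
$U^\perp\subset X^*$ for its annihilator.

\begin{lemma}
\label{lem:boundary}
Assume {\rm(Q)}. Then $\dim F\le2r$, $\dim X\le r$, the map $\Lambda$ is
onto, and $M_U=\Lambda^{-1}(U\times U^\perp)$ for every condition at
infinity $U$.
\end{lemma}

\begin{proof}
A path $x\in U$ lies in $M_U$ exactly when $\A(x,\eta)=0$ for all variations
$\eta\in U$. Every element of $U$ is such a variation plus a finitely
supported path. So, by \eqref{G}, this means that $x\in F$ and $G(x,U)=0$,
which proves the last assertion.

Next let $w\in F$ satisfy $y^w(a)=p^w(a)=0$. By \eqref{G}, $\A(w,z)=0$ for
all finitely supported $z$. If $w\ne0$, let $q^rt$ be the first point where
$w$ does not vanish, and let $z$ be the indicator function of $\{t\}$. Only
time $t$ contributes to $\A(w,z)$, and its contribution is nonzero by (Q).
Hence $w=0$. In particular $\dim F\le2r$.

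Each class in $X$ contains a variation. The variation $w$ of least norm in
the class is orthogonal to the finitely supported variations, so $w\in F$.
Thus the first component of $\Lambda$ is onto. For $x\in M_{H_0}$ we have
$G(w,x)=0$, and \eqref{G} gives
$$
G(x,w)=-\A(x,w)=-p^w(a)\cdot y^x(a).
$$
If this vanishes for all $x\in M_{H_0}$, then $p^w(a)=0$, and so $w=0$. Hence
the functionals $G(x,\cdot)$, $x\in M_{H_0}$, separate the points of $X$. It
follows that $\dim X\le r$ and $\Lambda M_{H_0}=\{0\}\times X^*$. Therefore
$\Lambda$ is onto.
\end{proof}

\begin{theorem}
\label{thm:lattice}
Assume {\rm(Q)}.
\begin{enumerate}
\item The set $\U$ is finite. For $\alpha$ outside a finite union of proper
subspaces of $\R^r$, the map $U\mapsto x_U(\alpha)$ is a bijection from $\U$
onto the set of admissible transversal extremals.
\item If $H_0\in\U$ and $H\in\U$, then $\U$ is closed under sums and
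intersections, and is a distributive lattice of length at most $r$. In that
case, for $r\ge2$, either $|\U|=2^r$ or $|\U|\le3\cdot2^{r-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z$ be the set of transversal extremals with arbitrary initial data. By
\eqref{Green} with $\eta=x$, each $x\in Z$ satisfies
\begin{equation}
\label{energy}
\A(x,x)=p^x(a)\cdot y^x(a).
\end{equation}
In particular $Z\subset F$.

Let $N$ be a subspace of $F$. On $N$, the form $x\mapsto B_k^x(T)$ is the
product of the linear forms $x\mapsto p_k^x(T)$ and $x\mapsto y_k^x(T)$.
There are two cases.
\begin{itemize}
\item For every $k$, the product of the norms of these two forms on $N$
tends to $0$. Then $N\subset Z$ and $G=0$ on $N\times N$.
\item For some $k$, this product stays away from $0$ along a sequence
$T\to+\infty$. Along a subsequence the two normalized forms converge to
nonzero forms on $N$, whose product vanishes on $Z\cap N$. Then $Z\cap N$
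lies in the union of two hyperplanes of $N$.
\end{itemize}
By induction on $\dim N$, the set $Z$ is a finite union of subspaces $M$.
Each of them falls under the first case, since a real vector space is not a
finite union of proper subspaces.

By \eqref{energy}, the initial data are injective on $M$, so $\dim M\le r$.
If $\dim M<r$, then $M$ contains admissible paths only for $\alpha$ in a
proper subspace. If $\dim M=r$, put $U:=M+H_0$. As $G=0$ on $M\times M$,
Lemma~\ref{lem:boundary} gives $M\subset M_U$. Hence $M=M_U$ and $U\in\U$.
Conversely, if $U\in\U$, then $M_U\subset Z$ lies in one of the spaces $M$,
and equals it by dimension. Since $\Lambda$ is onto, distinct $U,U'$ give
distinct $M_U,M_{U'}$. So $\U$ is finite, and $x_U(\alpha)=x_{U'}(\alpha)$
only for $\alpha$ in a proper subspace. This proves item~1.

Now let $H_0,H\in\U$. Choose linear maps $\xi\mapsto\hat\xi$ from $X$ to $F$
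and $\pi\mapsto\hat\pi$ from $X^*$ to $F$ with $\Lambda\hat\xi=(\xi,0)$ and
$\Lambda\hat\pi=(0,\pi)$. Thus $\hat\xi\in M_H$ and $\hat\pi\in M_{H_0}$. The
space $M_U$ consists of the paths
$$
x=w+\hat\xi+\hat\pi,\qquad w\in\ker\Lambda=M_H\cap M_{H_0},\quad
\xi\in U,\quad\pi\in U^\perp .
$$
Let $b_{k,T}$ be the symmetric bilinear form on $F$ with
$b_{k,T}(x,x)=B_k^x(T)$. It tends to $0$ on $M_H\times M_H$ and on
$M_{H_0}\times M_{H_0}$. Hence $B_k^x(T)=2b_{k,T}(\hat\xi,\hat\pi)+o(1)$.
Define operators $C_{k,T}$ on $X$ by
$\pi(C_{k,T}\xi)=b_{k,T}(\hat\xi,\hat\pi)$. Then $U\in\U$ if and only if
\begin{equation}
\label{invariance}
\lim_{T\to+\infty}\dist(C_{k,T}\xi,U)=0\qquad
\text{for all }\xi\in U\text{ and all }k.
\end{equation}
This property passes to sums. It also passes to intersections, because in
finite dimension $\dist(\cdot,U\cap U')$ is bounded by a constant multiple of
$\dist(\cdot,U)+\dist(\cdot,U')$. So $\U$ is a finite lattice of length at
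most $\dim X\le r$.

For distributivity we adapt an argument familiar for lattices of ideals
(cf.\ \cite{Jans}). If $\U$ is not distributive, Theorem~\ref{thm:Birkhoff}
gives distinct $U_1,U_2,U_3\in\U$ with common pairwise intersection $U_-$ and
common pairwise sum $U_+$. Identify $U_+/U_-$ with $W\times W$, $W\ne\{0\}$,
in such a way that the three spaces become $W\times\{0\}$, $\{0\}\times W$
and the diagonal. Since $U_-$ and $U_+$ satisfy \eqref{invariance}, we can
change $C_{k,T}$ by operators tending to $0$ so that both spaces become
invariant. This does not affect \eqref{invariance}. Write the induced
operator on $W\times W$ as a $2\times2$ block matrix. By \eqref{invariance}
for $U_1$ and $U_2$, the off-diagonal blocks tend to $0$. By
\eqref{invariance} for $U_3$, so does the difference of the diagonal blocks.
Hence the preimage in $U_+$ of $\{(w,sw):w\in W\}$ satisfies
\eqref{invariance} for every $s\in\R$. This contradicts the finiteness
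of~$\U$.

By Theorem~\ref{thm:Birkhoff}, $|\U|$ is the number of down-sets of a
partially ordered set with at most $r$ elements. This number is $2^r$ for $r$
incomparable elements. It is at most $2^{r-1}$ if there are fewer elements,
and at most $3\cdot2^{r-2}$ if two elements are comparable.
\end{proof}

For instance, a third-order problem satisfying the assumptions of item~2
cannot have exactly seven admissible transversal extremals for generic data.


\subsection{Sharpness}
\label{sec:sharp}

\begin{theorem}
\label{thm:sharp}
Let $q>1$, $a\in\mathcal{Q}$ and $r\in\mathbb{N}$ be arbitrary.
\begin{enumerate}
\item The Lagrangian defined by
\begin{equation}
\label{box}
(q-1)t_n\,L\langle x\rangle(t_n)
=-2^{n-1}\left(q^{(n+r)^2}x(t_{n+r})-q^{n^2}x(t_n)\right)^2
\end{equation}
satisfies {\rm(Q)}. Suppose the prescribed values $x(t_0),\ldots,x(t_{r-1})$
are all nonzero. Then the admissible extremals form an affine space of
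dimension $r$ in which
\begin{enumerate}
\item those satisfying \eqref{TC} are the $2^r$ vertices of a box;
\item those with $\liminf_{T\to+\infty}B_k^x(T)=0$ for all $k$ form the
boundary of this box;
\item those with $\lim_{T\to+\infty}\sum_kB_k^x(T)=0$ form an ellipsoid
through the vertices.
\end{enumerate}
\item Every distributive lattice of length between $1$ and $r$ is isomorphic
to $\U$ for some Lagrangian of order $r$ satisfying {\rm(Q)}, with
$H_0,H\in\U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(v_n)_{n\ge0}$ be a periodic sequence in $\R^r$ in which any $r$
consecutive terms form a basis. Let $w_{n,1},\ldots,w_{n,r}$ be the basis
dual to $v_n,\ldots,v_{n+r-1}$. For a path $x$, define $\xi_n^x\in\R^r$ by
$$
v_m\cdot\xi_n^x=q^{m^2}x(t_m),\qquad m=n,\ldots,n+r-1.
$$
Then $\xi_{n+1}^x-\xi_n^x=s_n^x\nu_n$, where $\nu_n$ is a fixed unit vector
orthogonal to $v_{n+1},\ldots,v_{n+r-1}$, and
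$$
(v_{n+r}\cdot\nu_n)\,s_n^x=q^{(n+r)^2}x(t_{n+r})-v_{n+r}\cdot\xi_n^x .
$$
Since $v_{n+1},\ldots,v_{n+r}$ is a basis, $v_{n+r}\cdot\nu_n\ne0$, and $v_n$
occurs in the expansion of $v_{n+r}$ in the basis $v_n,\ldots,v_{n+r-1}$. So
$s_n^x$ is a linear form in $x(t_n),\ldots,x(t_{n+r})$ whose first and last
coefficients are nonzero. Therefore
$$
(q-1)t_n\,L\langle x\rangle(t_n):=-2^{n-1}(s_n^x)^2
$$
defines a Lagrangian satisfying (Q).

Paths correspond bijectively to sequences $(\xi_0,s_0,s_1,\ldots)$. The
vectors $\nu_0,\ldots,\nu_{r-1}$ span $\R^r$, because $\xi_0$ and $\xi_r$ can
be prescribed independently. Finitely supported variations correspond to
$\xi_0=0$ and finitely supported $(s_n)$ with $\sum s_n\nu_n=0$. By
Lemma~\ref{lem:Green}, $x$ is thus an extremal if and only if there is
$\pi\in\R^r$ with $2^ns_n^x=-\pi\cdot\nu_n$ for all $n$. In that case
$$
\xi_n^x\to\xi:=\xi_0^x-\Gamma\pi,\qquad
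\Gamma:=\sum_{n\ge0}2^{-n}\nu_n\nu_n^\top,
$$
and $\Gamma$ is positive definite.

For $n\ge r$, formula \eqref{Green} gives
$p^x(t_n)\cdot y^\eta(t_n)=\pi\cdot\xi_n^\eta$ for all variations $\eta$.
This then holds for all paths $\eta$, since both sides depend only on
$\eta(t_n),\ldots,\eta(t_{n+r-1})$. Write $y^\eta(t_n)=Y_n\xi_n^\eta$ with an
invertible matrix $Y_n$. We obtain
$$
B_k^x(t_n)=(\pi\cdot Y_n^{-1}e_k)\,(e_k\cdot Y_n\xi_n^x),
$$
an expression that is unchanged when the rows of $Y_n$ are rescaled. By
\eqref{triangular}, row $k$ of $Y_n$ is proportional to
$\sum_{i=k-1}^{r-1}c_{k,i}\,q^{-(n+i)^2}v_{n+i}$, hence to $v_{n+k-1}+o(1)$.
As $(v_n)$ is periodic, we conclude that
\begin{equation}
\label{asymptotics}
B_k^x(t_n)=(\pi\cdot w_{n,k})\,(v_{n+k-1}\cdot\xi)+o(1),
\end{equation}
where the leading term is periodic in $n$.

For item~1, let $(v_n)$ repeat the block $e_1,\ldots,e_r$. We may take
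$\nu_n=v_n$. Then $L$ is given by \eqref{box}, and $\Gamma$ is diagonal with
entries $\gamma_i>0$. The initial data fix $c:=\xi_0^x$, with all
$c_i\ne0$, and $\xi\in\R^r$ parametrizes the admissible extremals. For each
$k$, the leading term of \eqref{asymptotics} runs cyclically through the
numbers
$$
\pi_i\xi_i=\xi_i(c_i-\xi_i)/\gamma_i,\qquad i=1,\ldots,r,
$$
where $\pi_i$ and $\xi_i$ denote coordinates. The conditions in (a), (b) and
(c) say, respectively, that all these numbers vanish, that their minimum
vanishes, and that their sum vanishes. This proves item~1, the box being the
one with opposite vertices $0$ and $c$ and edges parallel to the axes.

For item~2, we first describe $\U$ for a general sequence $(v_n)$. By the
Cauchy--Schwarz inequality, $z\mapsto\lim_n\xi_n^z$ is a continuous linear
map from $H$ onto $\R^r$, and it vanishes on $H_0$. Since $\dim X\le r$, it
identifies $X$ with $\R^r$, and then $\Lambda x=(\xi,\pi)$. By
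Lemma~\ref{lem:boundary} and \eqref{asymptotics}, $U\in\U$ if and only if $U$
is invariant under all the projections
$\xi\mapsto(v_{n+k-1}\cdot\xi)\,w_{n,k}$. Equivalently, for every $n$, the
space $U$ is spanned by a subset of $\{w_{n,1},\ldots,w_{n,r}\}$. In
particular $H_0,H\in\U$.

By Theorem~\ref{thm:Birkhoff}, the given lattice consists of the down-sets of
a nonempty partially ordered set with at most $r$ elements. Pull the order
back along a surjection from $\{1,\ldots,r\}$. This gives a preorder
$\preceq$ with an isomorphic lattice of down-sets. For each pair
$i\preceq j$ with $i\ne j$, form a modified block from $e_1,\ldots,e_r$ by
replacing $e_i$ with $e_i+e_j$. Let one period of $(v_n)$ consist of all the
modified blocks, each preceded by the standard block $e_1,\ldots,e_r$. If
there are no such pairs, use the standard block alone.

Any $r$ consecutive terms form, up to order, a standard or a modified block,
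and so a basis. The standard block forces $U=\R^S$ for some $S$. The basis
dual to the block modified by $(i,j)$ is obtained from $e_1,\ldots,e_r$ by
replacing $e_j$ with $e_j-e_i$. A subset of it spans $\R^S$ exactly when
$j\in S$ implies $i\in S$. Hence $\U=\{\R^S:S\text{ is a down-set}\}$.
\end{proof}

Our last result shows that (H1) alone does not give finiteness, even among
paths of finite value.

\begin{theorem}
\label{thm:continuum}
For $r=1$ and every $q>1$, $a\in\mathcal{Q}$, there is a Lagrangian
satisfying {\rm(H1)} for which problem \eqref{problem} with $\alpha_0=1$ has
a continuum of admissible transversal extremals along which the integral
converges.
\end{theorem}

\begin{proof}
On the quadrant $s,w>0$, the function $g(s,w):=s^2/w$ is convex, and strictly
convex in $w$. Given a compact subset $K$ of the quadrant, we first construct
a $C^1$ function on $\R^2$ with these two properties that equals $g$ near
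$K$. For $\delta>0$ small and then $R$ large, the function
$$
\varphi(s,w):=e^{R(\delta-s)}+e^{R(\delta-w)}+\delta(s^2+w^2)-1
$$
is negative on $K$, and $\{\varphi\le0\}$ is a compact subset of the
quadrant. Let $\chi$ be smooth, compactly supported in the quadrant, and
equal to $1$ near $\{\varphi\le0\}$. The convex $C^2$ function
$\max(\varphi,0)^3$ has positive definite Hessian where $\varphi>0$. So
$\chi g+C\max(\varphi,0)^3$ has the required properties for large $C$.

For $1\le\theta\le2$, put $x_\theta(t_n):=\theta^{1-2^n}$. Then
$x_\theta(a)=1$ and $g(x_\theta(t_n),x_\theta(t_{n+1}))=\theta$. Let $g_n$ be
the function just constructed for
$K=\{(x_\theta(t_n),x_\theta(t_{n+1})):1\le\theta\le2\}$, and define
$$
(q-1)t_n\,L\langle x\rangle(t_n):=-2^{-n}g_n(x(t_n),x(t_{n+1})).
$$
This Lagrangian satisfies (H1). At $x_\theta$, the derivatives of the $n$th
and $(n+1)$th terms with respect to $x(t_{n+1})$ are
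$2^{-n}\theta/x_\theta(t_{n+1})$ and $-2^{-n}\theta/x_\theta(t_{n+1})$. By
Lemma~\ref{lem:Green}, $x_\theta$ is an extremal, and
$p_1^{x_\theta}(t_{n+1})$ equals the first of these derivatives. Hence
$B_1^{x_\theta}(t_{n+1})=2^{-n}\theta\to0$, while
$\J_T(x_\theta)\to-2\theta$.
\end{proof}

\begin{remark}
For paths in $\R^n$, the proofs of Theorems~\ref{thm:main} and
\ref{thm:even} apply with $\R^{rn}$ in place of $\R^r$. They give the bound
$2^{rn}$ if \eqref{TC} is imposed on each of the $rn$ products of components.
It is not enough to impose it on the $r$ scalar products: two uncoupled
copies of \eqref{box} with $r=1$ then have an ellipse of solutions.
\end{remark}

\begin{remark}
In \cite[Remark~1]{MT}, having $r$ transversality conditions is presented as
an improvement on \cite{OCN}. Our results measure this improvement. For
$r\ge2$, a single condition on the sum of the boundary terms can leave an
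$(r-1)$-dimensional family of extremals, and so can the $r$ conditions read
as lower limits. Under (H1) and (H2), the $r$ conditions read as limits leave
at most $2^r$.
\end{remark}


\end{document}
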